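# Büchi tree automata with RCC8 constraints: no fixed dimension suffices for polyhedra of bounded complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isli's emptiness test for Büchi tree automata with spatial constraints searches for an accepted tree that uses finitely many regions. Such a tree need not exist. We ask whether a nonempty automaton with RCC8 constraints at least accepts a tree whose regions have descriptions of bounded size. On words it does: boundedly many rectangles per region suffice in the plane. On trees, $O(m)$ rectangles suffice at level $m$, and this order is optimal in the plane even for semialgebraic regions, measured by total degree.

Our main result is that no fixed dimension and degree remove the growth. For all $d$ and $D$, some nonempty deterministic automaton on binary trees accepts no tree of regions of $\mathbb R^d$ described by boundedly many polynomials of degree at most $D$. It uses only inclusion and disjointness, and boundedly many boxes per region suffice for it in a higher dimension. For unions of axis-parallel boxes, a single automaton forces unbounded growth in every dimension.

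**Keywords:** Büchi automata, qualitative spatial constraints, RCC8, finite representation, polyhedra, semialgebraic sets, lower bounds.

## 1 Introduction

This paper studies how simple the regions of a tree accepted by a Büchi automaton with RCC8 constraints can be made.

The emptiness algorithm of Isli (2020) builds a finite tree with back pointers, identifies the spatial variables of each leaf with those of its back node, and solves the resulting finite network. A solution unfolds into an infinite tree carrying finitely many regions. This test is incomplete. An automaton may require each region to be a nontangential proper part of the next. Growing discs satisfy it, but every finite folding contains an inconsistent cycle. Such failures of the finite model property are well known (see Demri and Gu 2026).

The discs do all have the same shape. One could therefore try to repair the finite representation by identifying regions up to an affine map. Less ambitiously, one could ask only for a uniform bound on the size of their descriptions.

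We first settle this question in the plane. On words, a bounded number of rectangles per region suffices. On trees, the worst-case size of a semialgebraic region at level $m$ is $\Theta(m)$ (Theorems 1 and 2).

The main result, Theorem 3, concerns higher dimensions. We give automata with $2n+1$ concrete features that can be satisfied by polyhedra of bounded complexity in $\mathbb R^n$, but not in $\mathbb R^d$ when $n>(d+1)^2$. The lower bound extends to curved boundaries of any fixed degree. For axis-parallel boxes, it does not even help to let the dimension depend on the automaton (Theorem 4).

Earlier work treats consistency, or other restrictions on shape. Decision procedures for RCC8 as a concrete domain are given by Lutz and Miličić (2007), Borgwardt, De Bortoli and Koopmann (2024) and, for tree automata, Demri and Gu (2026). They do not bound the size of regions. Finite consistent networks have polyhedral solutions in every dimension (Renz 2002), and countable ones have regular closed solutions in every dimension (Lutz and Wolter 2006). Dimension is known to matter for convex regions (Schockaert and Li 2015), and for languages with connectedness and Boolean operations (Kontchakov et al. 2013). Our lower bounds assume neither convexity nor connectedness and use plain RCC8. We know of no earlier bounds of this kind.

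## 2 Concrete domain

**Definition 1 (RCC8 domain).** A *region* of a topological space $T$ is a nonempty set equal to the closure of its interior. The RCC8 atom holding between regions $X,Y$ is determined by the truth values of
$$X\cap Y\ne\emptyset,\qquad \operatorname{int}X\cap\operatorname{int}Y\neq\emptyset,\qquad X\subseteq Y,\qquad X\subseteq\operatorname{int}Y,$$
and of the last two with $X,Y$ exchanged. In particular, DC is disjointness and EQ is equality. A proper inclusion $X\subsetneq Y$ is NTPP if $X\subseteq\operatorname{int}Y$, and TPP otherwise. An RCC8 relation is any union of atoms. Thus inclusion, written P, is one, as are its converse and its negation.

**Definition 2 (size of a region).** Nonzero polynomials $h_1,\dots,h_s$ *describe* $X\subseteq\mathbb R^d$ if membership of a point $p$ in $X$ depends only on the signs of $h_1(p),\dots,h_s(p)$. A set with a description is *semialgebraic*, and its *weight* is the least sum of degrees in a description. It is *$(s,D)$-simple* if at most $s$ polynomials of degree at most $D$ describe it. A *box* is a product of closed intervals.

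A polyhedron, convex or not, whose facets lie in $s$ hyperplanes is $(s,1)$-simple. A union of $r$ rectangles has weight at most $4r$.

The following device is a version of the canonical model of Renz (2002).

**Definition 3 (fork).** Let $t$ assign regions of $T$ to a finite set $B$ of variables. The *cell* of $S\subseteq B$ is
$$\bigcap_{x\in S}\operatorname{int}t(x)\ \cap\bigcap_{x\in B\setminus S}(T\setminus t(x)).$$
A *fork* of $B$ is a pair $(S,S')$ of subsets whose cells have intersecting closures. The set of forks, $\Phi(B)$, is closed under exchanging $S$ and $S'$.

**Lemma 1.** *For $x,y\in B$:*

1. *$t(x)$ meets $t(y)$ iff some fork has $x\in S$, $y\in S'$;*
2. *their interiors meet iff some fork has $x,y\in S$;*
3. *$t(x)\not\subseteq t(y)$ iff some fork has $x\in S$, $y\notin S$;*
4. *$t(x)\not\subseteq\operatorname{int}t(y)$ iff some fork has $x\in S$, $y\notin S'$.*

*Moreover, the forks of $B'\subseteq B$ are exactly the restrictions to $B'$ of the forks of $B$.*

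**Proof:** The cells are finitely many disjoint open sets with dense union. Suppose every cell lies either inside or outside an open set $U$. Then the closure of $U$ is the union of the closures of the cells inside it.

Taking $U=\operatorname{int}t(z)$ and $U=T\setminus t(z)$, for $z\in B$, gives (1) and (4). Taking $U=\operatorname{int}t(x)\cap\operatorname{int}t(y)$ gives (2). Taking $U=\operatorname{int}t(x)\setminus t(y)$, which is nonempty iff $t(x)\not\subseteq t(y)$, gives (3). Taking for $U$ the cells of $B'$ gives the last assertion. ∎

## 3 Automata and constraint schemes

We use the alternating or nondeterministic automata of Isli (2020). Let $K$ be a set of $k$ directions and $N_{cF}$ a finite set of concrete features. An input tree gives each node $u\in K^*$ a set of propositions, and a region $g(u)$ for each $g\in N_{cF}$. A transition at $u$ may impose constraints $R(vg,v'g')$, meaning that $g(uv)$ and $g'(uv')$ stand in the RCC8 relation $R$. An automaton is *nonempty* if it accepts a tree over some topological space.

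**Definition 4 (window).** Let $\ell$ bound the lengths of the words $v,v'$ in the constraints. The *window* at $u$ is the set of variables
$$B_u=\{(uv,g): |v|\le\ell,\ g\in N_{cF}\}.$$

An accepting run remains accepting if we change the regions while preserving the atom between any two variables of a common window. The upper bound uses nothing else about automata. The lower bounds use automata of a very restricted form.

**Definition 5 (scheme).** A *scheme* over a finite alphabet $\Gamma$ is a finite set of constraints $R(g,g')$ and $R(g,\gamma g')$, with $\gamma\in\Gamma$. A *solution* assigns regions $g(u)$, for $u\in\Gamma^*$, so that every constraint holds at every node.

A scheme gives an automaton on binary trees. Fix $j\ge1$ and a surjection $K^j\to\Gamma$, where $|K|=2$. The automaton counts levels modulo $j$. At levels divisible by $j$ it imposes all the constraints, with each letter replaced by each of its codes. Every state is accepting and has one transition, so the automaton is *deterministic*.

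By decoding, a solution gives an accepted tree with the same regions; intermediate nodes can copy the root's label. Conversely, choosing one code per letter extracts a solution from an accepted tree, level $m$ of the solution lying at level $jm$. It is therefore enough to prove the lower bounds for schemes.

## 4 Accepted trees in the plane: drawing with rectangles, and a matching lower bound

Fix an automaton and an accepted tree, and write $t(x)$ for the region of a variable $x$. We first arrange the forks of all windows along one interval. The numbering argument used for words is related to the signature technique of Felsner, Mészáros and Micek (2020).

**Lemma 2.** *There are a constant $C$, depending only on the automaton, and surjections $f_u:[0,1)\to\Phi(B_u)$ such that:*

1. *for $\gamma\in K$, the forks $f_u(r)$ and $f_{u\gamma}(r)$ have the same restriction to $B_u\cap B_{u\gamma}$;*
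2. *$[0,1)$ is partitioned into at most $C(|u|+1)$ intervals $[a,b)$ on each of which $f_u$ is constant.*

*If $k=1$, then $C$ intervals suffice.*

**Proof:** Each window has at most $\nu=4^{|B_\epsilon|}$ forks. At the root, use one interval per fork. Given $f_u$, consider a child $u\gamma$. For each fork $\varphi$ of $B_u\cap B_{u\gamma}$, select an interval whose value restricts to $\varphi$, and divide it among all extensions of $\varphi$ to $B_{u\gamma}$. On every other interval, use any compatible fork. Lemma 1 makes these choices possible, and at most $\nu$ intervals are added.

Now let $k=1$, and let $\Phi_i$ be the set of forks at time $i$. Choose for each fork a compatible successor and, if $i>0$, a compatible predecessor.

There are numberings $\alpha_i:\Phi_i\to\{1,\dots,|\Phi_i|\}$, all bijective, such that passing to the successor never increases the number. To obtain $\alpha_{i+1}$, list the successors in order of their least-numbered preimage, then list the other forks. There are likewise numberings $\beta_i$ that never increase on passing to the predecessor: construct them backwards on each finite initial segment and apply König's lemma.

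Each $\varphi\in\Phi_i$ generates a *thread* $(\varphi_j)_{j\ge0}$ with *origin* $i$, by following successors forwards and predecessors backwards. Its *colour* is
$$\bigl(\{\alpha_j(\varphi_j):j\ge i\},\ \{\beta_j(\varphi_j):j\le i\}\bigr).$$
Colour and origin determine the thread, because $\alpha_i(\varphi_i)$ is the maximum of the first set.

Take threads $\varphi,\varphi'$ of the same colour, with origins $i<i'$. We claim that $\alpha_j(\varphi_j)\le\alpha_j(\varphi'_j)$ for $j\ge i'$. This holds at $i'$ by maximality. If equality holds at some time, it persists. If the inequality is strict at $j$, then $\varphi'$ has yet to take the number $\alpha_j(\varphi_j)$, so
$$\alpha_{j+1}(\varphi'_{j+1})\ge\alpha_j(\varphi_j)\ge\alpha_{j+1}(\varphi_{j+1}).$$
This proves the claim. Symmetrically, $\beta_j(\varphi'_j)\le\beta_j(\varphi_j)$ for $j\le i$.

List the threads of one colour by origin. For fixed $j$, their values at time $j$ form at most $\nu$ constant stretches among origins up to $j$, and at most $\nu$ among later origins. Divide $[0,1)$ among the colours that occur. Divide each part into consecutive half-open intervals, one per thread in this order, and let $f_j$ take the value $\varphi_j$ on the interval of $\varphi$. Then $f_j$ is onto and needs at most $2\nu4^\nu$ intervals. ∎

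**Theorem 1.** *Every nonempty Büchi automaton with RCC8 constraints accepts a tree over $\mathbb R^2$ in which each region at level $m$ is a union of $O(m+1)$ axis-parallel rectangles. If $k=1$, then $O(1)$ rectangles suffice. The constants depend only on the automaton.*

**Proof:** For a variable $x\in B_u$, write $f_u(r)=(S_r,S'_r)$ and put
$$x^+=\{r:x\in S_r\},\qquad x^-=\{r:x\in S'_r\}.$$
The windows containing $x$ form a path, so these sets do not depend on $u$.

Let $E$ be the countable set of endpoints of all the partitions. Choose reals $l_e<r_e$, for $e\in E$, with $r_e<l_{e'}$ whenever $e<e'$. This is possible because every countable linear order embeds in $\mathbb Q$. Enumerate the variables as $x_1,x_2,\dots$ and put
$$\mu(x)=\sum_{i:\ t(x_i)\subseteq t(x)}5^{-i}\ \in(0,1/4].$$
Then $\mu$ is monotone under inclusion of regions, and strictly so under proper inclusion.

For a maximal interval $[a,b)$ of $x^+$ or of $x^-$, let
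$$J=[\,r_a-\mu(x)(r_a-l_a),\ \ l_b+\mu(x)(r_b-l_b)\,].$$
Take the rectangle $J\times[0,1+\mu(x)]$ in the case of $x^+$, and $J\times[-1-\mu(x),0]$ in the case of $x^-$. Let $t'(x)$ be the union of these rectangles. Lemma 2 bounds their number. Disjoint half-open intervals give disjoint intervals $J$, even for different variables.

Let $x,y\in B_u$. Lemma 1 gives the following.

- If $t(x)\subseteq t(y)$, then $x^\pm\subseteq y^\pm$ and $\mu(x)\le\mu(y)$. Hence $t'(x)\subseteq t'(y)$.
- If $t(x)$ NTPP $t(y)$, then $x^+\cup x^-\subseteq y^+\cap y^-$ and $\mu(x)<\mu(y)$. Hence $t'(x)\subseteq\operatorname{int}t'(y)$.
- If $t(x),t(y)$ have disjoint interiors, then $x^+\cap y^+=x^-\cap y^-=\emptyset$. Hence $t'(x),t'(y)$ can meet only on the horizontal axis.
- If $t(x),t(y)$ are disjoint, then so are $x^+\cup x^-$ and $y^+\cup y^-$. Hence so are $t'(x),t'(y)$.

Conversely, let $(S,S')\in\Phi(B_u)$ be the value of $f_u$ on $[a,b)$, and take $\xi\in(r_a,l_b)$. For $z\in B_u$, the region $t'(z)$ covers the upper side of the axis near $(\xi,0)$ if $z\in S$, and avoids it otherwise. The same holds for the lower side and $S'$. Thus $(S,S')$ is also a fork for $t'$. By Lemma 1, each $t'(z)$ is nonempty, and contacts, overlaps and failures of inclusion of both kinds are preserved. All atoms within windows are therefore unchanged. ∎

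The lower bound uses tangency to confine a sequence of points to a curve. The alternation argument on that curve is in the spirit of the lower bound of Crespelle and Gambette (2014) on the contiguity of cographs.

**Theorem 2.** *There is a nonempty deterministic automaton on binary trees with the following property. Every accepted tree of semialgebraic regions of $\mathbb R^2$ has a branch and a constant $c>0$ such that, at every sufficiently large even level $m$, the branch carries a region of weight at least $cm$.*

**Proof:** Let $\Gamma=\{1,2,3\}$, coded by words of length two. The features are $U,A,X_1,X_2,X_3$. For all $\gamma$ and all $i\ne j$, the constraints are
$$\mathrm{EQ}(U,\gamma U),\quad \mathrm{TPP}(A,U),\quad \mathrm P(X_i,\gamma X_i),\quad \mathrm P(A,\gamma X_\gamma),\quad \mathrm{DC}(X_i,X_j).$$
For a solution, take $U=[0,1]^2$ and $A(u)=[4^{-|u|}/2,\,4^{-|u|}]\times[0,1]$. Let $X_i(u)$ be the union of $[2i,2i+1]\times[0,1]$ and the $A(v)$ for which $vi$ is a prefix of $u$.

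Consider any semialgebraic solution. The region $U$ is the same at all nodes, and its boundary lies in the zero set of a nonzero polynomial $f$. Partition that zero set into finitely many points and open arcs, say $e$ pieces, with each arc in the zero set of one irreducible factor of $f$. Order the zero set linearly by concatenating the pieces.

For each node $u$, choose $p_u\in A(u)\cap\partial U$. We build a branch, and give $p_u$ the colour $\gamma$ when the branch continues to $u\gamma$. The point $p_u$ cannot equal an earlier point of colour $i$, since it would then lie in both $X_i(u\gamma)$ and $X_\gamma(u\gamma)$ for $\gamma\neq i$. Choose its colour to differ from those of its at most two neighbours among the earlier points.

At the node $u$ reached after $m$ steps there are $m$ coloured points. Consecutive points have different colours, and a point of colour i lies in $X_i(u)$ and in no other $X_j(u)$. At least $m-e$ consecutive pairs lie on a common arc.

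Take descriptions of least weight for $X_1(u),X_2(u),X_3(u)$, with total weight $\Delta$. For each such pair, some polynomial $h$ in these descriptions has different signs at the two points. So $h$ vanishes somewhere on the closed subarc between them, and is not divisible by the factor of $f$ belonging to that arc. By Bézout's theorem there are at most $\Delta\deg f$ such zeros. Each serves at most two pairs. Hence $m-e\le2\Delta\deg f$. ∎

## 5 Accepted trees in a fixed dimension: the parity scheme

Signs $+,-$ are multiplied as $+1,-1$.

**Definition 6 (parity scheme).** The scheme $\mathcal S_n$ has alphabet $\Gamma=\{1,\dots,n\}\times\{+,-\}$. The letter $(i,\sigma)$ has *rank* $i$. The features are $X_1^+$ and $X_j^+,X_j^-$ for $2\le j\le n+1$. Letters act on features by
$$X_j^\varepsilon\cdot(i,\sigma)=\begin{cases}X_{i+1}^{\varepsilon\sigma}&\text{if } j\le i,\\ X_j^\varepsilon&\text{if } j>i.\end{cases}$$
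The constraints are $\mathrm{DC}(X_{n+1}^+,X_{n+1}^-)$ and, for every feature $X$ and letter $\gamma$, $\mathrm P(X,\gamma(X\cdot\gamma))$.

A point of $X_1^+(u)$ can thus pass through $n$ stages, waiting arbitrarily long at each. The product of the signs it receives decides which of two disjoint regions it ends in.

To find branches on which waiting has a uniform effect, we use ultrafilters on $W=\Gamma^*$. A property holds for *$q$-almost every* word if the words having it form a member of the ultrafilter $q$. Words are identified with principal ultrafilters. We need these standard facts (Hindman and Strauss 2012, Chapters 1–4).

- Every map $F$ from $W$ to a compact Hausdorff space has a limit along every ultrafilter.
- The ultrafilters form a compact right topological semigroup $\beta W$, whose product satisfies
$$\lim_{w\to pq}F(w)=\lim_{u\to p}\lim_{v\to q}F(uv).$$
Those containing a submonoid $V$ form a closed subsemigroup $\beta V$.
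- For every idempotent $e$ of a compact right topological semigroup $S$, there is an idempotent $e'$ with $e'e=ee'=e'$ such that $e'Se'$ is a group.

Chains of such idempotents are a familiar tool in Ramsey theory (Bergelson, Blass and Hindman 1994).

**Lemma 3 (absorption lemma).** *There are ultrafilters $e$ and $q_i^\sigma$, for $(i,\sigma)\in\Gamma$, such that:*

1. *$q_i^\sigma$-almost every word begins with $(i,\sigma)$ and has no letter of rank greater than $i$;*
2. *$e\,q_i^\sigma=e$, and $q_j^\tau q_i^\sigma=q_j^\tau$ whenever $i\le j$.*

**Proof:** Let $W_i$ consist of the words whose letters have rank at most $i$, and let $e_0$ be the empty word. Successively choose idempotents $e_i\in\beta W_i$ such that $e_ie_{i-1}=e_i$ and $e_i(\beta W_i)e_i$ is a group. Then $e_je_i=e_j$ for $i\le j$.

Let $y$ be the inverse of $e_i(i,\sigma)e_i$ in this group, and put $q_i^\sigma=(i,\sigma)y$. This gives (1). Since $e_iy=ye_i=y$, we have $e_iq_i^\sigma=e_i$ and $q_i^\sigma e_i=q_i^\sigma$. For $i\le j$ it follows that
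$$e_jq_i^\sigma=e_je_iq_i^\sigma=e_j,\qquad q_j^\tau q_i^\sigma=q_j^\tau e_jq_i^\sigma=q_j^\tau .$$
Take $e=e_n$. ∎

**Theorem 3.** *Let $n,d,D\ge1$.*

1. *$\mathcal S_n$ has a solution in $\mathbb R^n$ in which every region is a union of at most $2^{n-1}$ boxes.*
2. *If $n>\binom{d+D}{d}^2$, then for no $s$ does $\mathcal S_n$ have a solution in $\mathbb R^d$ in which all the regions $X_{n+1}^+(u)$ are $(s,D)$-simple.*

**Proof of (1):** At each node keep $n$ closed intervals $I_1,\dots,I_n$, initially all $[1/3,2/3]$. If $I_c=[a,b]$, put $Y_c^-=[0,a]$ and $Y_c^+=[b,1]$, and let $Y_c^0$ be the middle third of $I_c$. Define
$$X_j^\varepsilon=\bigcup_{\varepsilon_1\cdots\varepsilon_{j-1}=\varepsilon}Y_1^{\varepsilon_1}\times\dots\times Y_{j-1}^{\varepsilon_{j-1}}\times Y_j^0\times\dots\times Y_n^0 .$$
The regions $X_{n+1}^\pm$ are disjoint.

The letter $(i,\sigma)$ replaces $I_c$ by its left third for $c<i$. It replaces $I_i$ by its left third if $\sigma=+$ and by its right third otherwise, and it leaves the other intervals alone. The sets $Y_c^\pm$ never shrink. Passing to the left third puts the old $Y_c^0$ inside the new $Y_c^+$, and passing to the right third puts it inside the new $Y_c^-$. All the inclusions follow.

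**Proof of (2):** Suppose there is such a solution. Let $H$ be the space of polynomials of degree at most $D$ on $\mathbb R^d$, with any norm, and let $N=\dim H=\binom{d+D}{d}$. We will find $N+1$ linearly independent members of $H$.

For each word $w$, choose unit vectors $h_{w,1},\dots,h_{w,s}\in H$ and a set $Z_w$ of sign vectors such that
$$p\in X_{n+1}^+(w)\iff(\operatorname{sign}h_{w,\alpha}(p))_{\alpha\le s}\in Z_w.$$
For $\tau\in\{+,-\}^n$, put
$$Q^\tau=q_1^{\tau_1}\cdots q_n^{\tau_n},\qquad h^\tau_{u,\alpha}=\lim_{w\to Q^\tau}h_{uw,\alpha}.$$
These limits are unit vectors too. We have defined countably many nonzero polynomials, and their zero sets have measure zero. So for each $u$ we can choose $p_u\in\operatorname{int}X_1^+(u)$ at which none of them vanishes.

Let $Z=\lim_{w\to e}Z_w$. Since $eQ^\tau=e$, for $e$-almost every $u$ we have $Z_{uw}=Z$ for $Q^\tau$-almost every $w$. By Lemma 3(1), $Q^\tau$-almost every $w$ satisfies $p_u\in X_{n+1}^{\tau_1\cdots\tau_n}(uw)$. For $Q^\tau$-almost every $w$, the signs of $h_{uw,\alpha}(p_u)$ also agree with those of their nonzero limits. Hence, for $e$-almost every $u$ and all $\tau$,
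$$(\operatorname{sign}h^\tau_{u,\alpha}(p_u))_{\alpha\le s}\in Z\iff\tau_1\cdots\tau_n=+. \tag{1}$$

The rest of the proof has three key points.

**First key point: each rank changes some polynomial by a bounded, nontrivial factor.** There are finitely many $\tau$. Hence one of them, say $\sigma$, maximises $\prod_\alpha|h^\tau_{u,\alpha}(p_u)|$ for $e$-almost every $u$. Let $\sigma[i]$ be $\sigma$ with its $i$-th sign reversed, and let $\sigma[0]=\sigma$.

For each $i\ge1$ there is an index $\alpha(i)$ with
$$\rho_i:=\lim_{u\to e}\frac{h^{\sigma[i]}_{u,\alpha(i)}(p_u)}{h^{\sigma}_{u,\alpha(i)}(p_u)}\in(-\infty,0]. \tag{2}$$
Indeed, take the limits of all $s$ such ratios in $[-\infty,\infty]$. By (1), one of them lies in $[-\infty,0]$. If it is $-\infty$, then another is $0$, because the product of the absolute values of the ratios is at most $1$ almost everywhere.

**Second key point: many of these polynomials are comparable to a single one.** Given words $u,w$, let
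$$\varphi_\alpha=h_{uw,\alpha}/h_{uw,\alpha}(p_u).$$
Among the bases of their span formed from the $\varphi_\alpha$, choose one of largest volume, $(\varphi_\beta)_{\beta\in B}$. By Cramer's rule, the coordinates of each $\varphi_\alpha$ in this basis have absolute value at most $1$. Evaluation at $p_u$ shows that they sum to $1$. So some coordinate, with index $b(\alpha)\in B$, lies in $[1/N,1]$.

There are finitely many possible pairs $(B,b)$. Fix the one obtained for $e$-almost every $u$ and, given $u$, for $Q^\sigma$-almost every $w$.

When $(h_{z,\beta})_{\beta\in B}$ is a basis of the span of $h_{z,1},\dots,h_{z,s}$, let $\lambda_\alpha(z)$ be the coefficient of $h_{z,b(\alpha)}$ in $h_{z,\alpha}$. For almost all $u,w$ in the sense just given,
$$\lambda_\alpha(uw)\,\frac{h_{uw,b(\alpha)}(p_u)}{h_{uw,\alpha}(p_u)}\in[1/N,1]. \tag{3}$$
The coefficient $\lambda_\alpha(uw)$ depends on the word $uw$ alone, and not on where it is split.

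Since $|B|\le N$ and $n>N^2$, there are an index $\beta\in B$ and a set $I$ of $N+1$ ranks with $b(\alpha(i))=\beta$ for all $i\in I$.

**Third key point: points waiting at different stages give a triangular matrix.** Put $Q_j=q_1^{\sigma_1}\cdots q_j^{\sigma_j}$. On tuples of words $(u_n,v_{n-1},\dots,v_1,w_0,\dots,w_n)$, consider the iterated limit
$$\operatorname{Lim}=\lim_{u_n\to e}\ \lim_{v_{n-1}\to Q_{n-1}}\cdots\lim_{v_1\to Q_1}\ \lim_{w_0\to Q^{\sigma[0]}}\cdots\lim_{w_n\to Q^{\sigma[n]}} .$$
It is the limit along a single ultrafilter on tuples. Define
$$u_j=u_nv_{n-1}\cdots v_j\quad(1\le j\le n),\qquad z_i=u_1w_i\quad(0\le i\le n).$$
Thus $z_i$ splits into the prefix $u_j$ and the suffix $v_{j-1}\cdots v_1w_i$. By Lemma 3(2), the prefix runs along $eQ_{n-1}\cdots Q_j=e$. For $j>1$, the last factor of $Q_{j-1}$ absorbs the following factors of rank below $j$. Hence, for every $j$, the suffix runs along
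$$Q_{j-1}\cdots Q_1\,Q^{\sigma[i]}=\begin{cases}Q^\sigma&\text{if }i<j,\\ Q^{\sigma[i]}&\text{if }i\ge j.\end{cases} \tag{4}$$

For $i,j\in I$, set
$$r_{ij}=\frac{h_{z_i,\alpha(i)}(p_{u_j})}{h_{z_0,\alpha(i)}(p_{u_j})},\qquad c_{ij}=\lambda_{\alpha(i)}(z_0)\,\frac{h_{z_0,\beta}(p_{u_j})}{h_{z_0,\alpha(i)}(p_{u_j})}.$$
By (3), and (4) for $z_0$, almost every tuple has $c_{ij}\in[1/N,1]$ for all $i,j\in I$.

To compute $\operatorname{Lim}r_{ij}$, first fix the variables that make up $u_j$ and take the inner limits. By (4), the denominator tends to $h^\sigma_{u_j,\alpha(i)}(p_{u_j})\ne0$. The numerator tends to the same number if $i<j$, and to $h^{\sigma[i]}_{u_j,\alpha(i)}(p_{u_j})$ otherwise. Taking the outer limits and using (2),
$$\operatorname{Lim}r_{ij}=\begin{cases}1&\text{if }i<j,\\ \rho_i&\text{if }i\ge j.\end{cases}$$

For almost every tuple we can now define the $N+1$ polynomials
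$$g_i=\frac{h_{z_0,\alpha(i)}-h_{z_i,\alpha(i)}}{\lambda_{\alpha(i)}(z_0)}\in H\qquad(i\in I),$$
and the square matrix $E$ with entries
$$E_{ij}=\frac{g_i(p_{u_j})}{h_{z_0,\beta}(p_{u_j})}=\frac{1-r_{ij}}{c_{ij}}\qquad(i,j\in I).$$
The matrix $\operatorname{Lim}E$ has finite entries, is lower triangular, and has diagonal entries at least $1$. Hence $\det E\ne0$ for almost every tuple. For such a tuple the $g_i$ are linearly independent, contradicting $\dim H=N$. ∎

**Corollary 1.** *For every $d\ge2$ there is a deterministic automaton on binary trees, with $2(d+1)^2+3$ features and only the relations P and DC, that accepts a tree of polyhedra of $\mathbb R^d$, but none whose polyhedra have boundedly many facets. In particular, it accepts no tree whose regions are images of finitely many polyhedra of $\mathbb R^d$ under invertible affine maps.*

**Proof:** Take $\mathcal S_n$ with $n=(d+1)^2+1$. Theorems 3(1) and 1 give a polygonal solution in the plane, and multiplying its regions by $\mathbb R^{d-2}$ gives one in $\mathbb R^d$. The rest is Theorem 3(2) with $D=1$, since invertible affine maps preserve $(s,1)$-simplicity. ∎

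## 6 Accepted trees in arbitrary dimension: the case of boxes

Theorem 3(1) might suggest that boundedly many boxes always suffice in some dimension. We refute this by nesting copies of an infinite version of Kelly's (1981) partial orders.

**Theorem 4.** *There is a deterministic automaton on binary trees that accepts a tree of semialgebraic plane regions of bounded weight, but for no $d$ and $s$ accepts a tree whose regions are unions of at most $s$ boxes of $\mathbb R^d$.*

**Proof:** The alphabet is $\{a,b,c\}$ and the features are $F,G,A^\pm,B^\pm,L,R$. At each node require
$$F\subseteq A^-\subseteq A^+\subseteq G,\quad F\subseteq B^-\subseteq B^+\subseteq G,\quad A^-\not\subseteq B^+,\quad L\subseteq B^-,\quad A^+\subseteq R.$$
Between a node $u$ and its children require
$$\begin{gathered}
F(u)\subseteq F(uc),\quad G(uc)\subseteq G(u),\quad L(u)\cup A^+(u)\subseteq L(uc),\quad R(uc)\subseteq R(u)\cap B^-(u),\\
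A^-(u)\subseteq F(ua),\quad G(ua)\subseteq A^+(u),\quad B^-(u)\subseteq F(ub),\quad G(ub)\subseteq B^+(u).
\end{gathered}$$
The union and the intersection each abbreviate two inclusions. Along every branch $F$ grows and $G$ shrinks. Moreover $A^+(uc^i)\subseteq B^-(uc^j)$ whenever $i\ne j$: through $L$ if $i<j$, and through $R$ if $i>j$.

*A solution of bounded weight.* Give each node a polynomial $f(x)$ of degree at most two and numbers $\lambda>0$ and $t\in(0,1]$. At the root, $f=0$ and $\lambda=t=1$. Each feature has a profile $\varphi$ and denotes
$$\{(x,y):0\le x\le1,\ y\le f(x)+\lambda\varphi(x)\}.$$
With $\psi_t(x)=t^2/10-(x-t)^2$, the profiles are:

| $F$ | $G$ | $A^-$ | $A^+$ | $B^-$ | $B^+$ | $L$ | $R$ |
|---|---|---|---|---|---|---|---|
| $-1$ | $1$ | $\psi_t-\frac{t^2}{20}$ | $\psi_t$ | $-\psi_t$ | $\frac{t^2}{20}-\psi_t$ | $\max\limits_{2t\le\tau\le2}\psi_\tau$ | $\max\limits_{0\le\tau\le t}\psi_\tau$ |

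The letter $c$ halves $t$. The letters $a$ and $b$ replace $(f,\lambda,t)$ by
$$\bigl(f\pm\lambda(\psi_t-t^2/40),\ \lambda t^2/40,\ 1\bigr),$$
with $+$ for $a$ and $-$ for $b$. The new pair $F,G$ is then the old pair $A^-,A^+$ or $B^-,B^+$, respectively.

The non-inclusion holds at $x=t$. The inclusions $L\subseteq B^-$ and $R(uc)\subseteq B^-(u)$ follow from
$$\psi_\tau+\psi_{\tau'}\le\frac{\tau^2+\tau'^2}{10}-\frac{(\tau-\tau')^2}{2}\le0\qquad(0\le\tau'\le\tau/2).$$
The other inclusions are immediate. All regions belong to eight semialgebraic families with five real parameters, so quantifier elimination bounds their weight.

*No solution with boxes.* Suppose every $F(u)$ is a union of at most $s$ boxes of $\mathbb R^d$. Call the words $c^ia$ and $c^ib$, for $i\ge0$, *blocks*. For an infinite sequence $\xi$ of blocks, let $Z_\xi$ be the closure of the increasing union of the $F(u)$ along $\xi$. It is a region. It is also a union of at most $s$ boxes, possibly unbounded, as we see by passing to a subsequence along which all endpoints converge in $[-\infty,\infty]$.

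If $\xi$ begins with $uc^ia$ and $\xi'$ with $uc^jb$, the constraints give
$$Z_\xi\subseteq Z_{\xi'}\iff i\ne j. \tag{5}$$

The finite endpoints of the boxes of $Z_\xi$ cut each axis into open intervals. Every product of these intervals, or *grid cell*, lies inside $Z_\xi$ or is disjoint from it. Choose a rational in each interval. The *pattern* of $\xi$ records these rationals, and which of the points formed from them lie in $Z_\xi$.

There are countably many patterns, $\pi_1,\pi_2,\dots$. For some word $u$ made of blocks and some pattern $\pi$, every extension of $u$ by one block continues to a sequence of pattern $\pi$. Otherwise we could choose the $m$-th block so as to exclude $\pi_m$, for each $m$, and the resulting sequence would have no pattern. By (5), there are therefore regions $Z_i,Z'_i$, for $i\ge0$, all of one pattern, with $Z_i\subseteq Z'_j$ iff $i\ne j$.

The set $Z_i\setminus Z'_i$ has interior. So for some recorded points $p$ and $p'$, inside and outside respectively, the grid cell of $Z_i$ around $p$ meets that of $Z'_i$ around $p'$. Change $p$ into $p'$ one coordinate at a time, and keep a step that goes from inside to outside. We may thus assume that $p,p'$ differ in only one coordinate. Their cells still meet, because in every other coordinate both intervals contain the same rational.

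Two indices $i\ne j$ yield the same pair $p,p'$. Suppose $p$ is smaller than $p'$ in the exceptional coordinate; the other case is symmetric. Name the indices so that the cell of $Z_i$ around $p$ extends at least as far upwards in that coordinate as the cell of $Z_j$ around $p$. Then it meets the cell of $Z'_j$ around $p'$. This contradicts $Z_i\subseteq Z'_j$. ∎

## 7 Conclusion and future work

For RCC8 automata on words, "finitely many regions" can be replaced by "boundedly many rectangles per region". On trees, the plane requires linear growth in the worst case, and no fixed dimension and degree permit descriptions of bounded size for all automata. In particular, folding a run up to affine maps of polyhedra does not give a complete emptiness test in any fixed dimension $d\ge2$.

Two questions remain. The proofs of Theorems 3 and 4 use the whole infinite tree and give no rate of growth, so quantitative versions would be of interest. We also do not know whether every nonempty automaton accepts a tree of polyhedra, or of semialgebraic regions, of bounded weight in a dimension that depends on the automaton. Theorem 4 answers this only for boxes.
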